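# Computing General Intelligence under a Positive Manifold

Claude

*Autonomous unpublished manuscript*

## Abstract

Xie, Xu, Feng and Chen (2026) define the general intelligence of large language models (LLMs) as the direction that minimizes the average sine of its angles to the domain-specific traits. This problem is nonconvex. We ask whether it can be solved, and whether Spearman's positive manifold, the absence of negative correlations between domains, helps. We show that under a positive manifold the global minimum can be found to accuracy $\epsilon$ in time polynomial in the input length and $\log(1/\epsilon)$, however heterogeneous the domains are. Without a positive manifold the problem is NP-hard, even when every domain loads positively on general intelligence. For arbitrary correlations and minimum value $\bar h$, the optimal exponent of the running time at inverse-polynomial accuracy is $1/(1-\bar h)$ up to a logarithmic factor, under the Exponential Time Hypothesis. The main step shows that under a positive manifold, a global minimizer has only a bounded number of nearly flat directions. We also give a one-eigenvalue certificate of global optimality and uniqueness.

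**Keywords:** general intelligence, positive manifold, least absolute deviations, nonconvex optimization, Green function

## 1 Introduction

Leaderboards score LLMs in many domains and then reduce these scores to one ranking. Xie et al. (2026) give this reduction a geometric definition. Each domain has a trait vector with one entry per LLM, and general intelligence is the direction closest to these vectors in average sine. Their theory assumes a unique minimizer and concerns global optima, whereas their computations use a local gradient method. This leaves open whether the trait can be computed even when the domain traits are known exactly.

This paper answers that question in two parts. First, we give a polynomial-time algorithm for the case in which no two domains are negatively correlated. Second, we determine the complexity for arbitrary correlations in terms of the heterogeneity measure of Xie et al. (2026). Three bodies of work are relevant.

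1. **The positive manifold.** Spearman (1904) inferred a general factor from positive correlations among tests. For the first principal component, the Perron–Frobenius theorem turns this positivity into uniqueness. Nonlinear analogues exist for some quartic problems on the sphere (Huang et al., 2020). They do not apply here, because the general intelligence trait can fail to be unique under a positive manifold. For general polynomials with nonnegative coefficients, Barak et al. (2014) obtain additive approximations in quasi-polynomial time.

2. **Least absolute deviations.** Our problem is the rank-one case of robust subspace approximation for unit vectors (Ding et al., 2006), also called the flag median (Mankovich et al., 2022). The best guarantees we know are $(1+\epsilon)$-approximations in time exponential in a power of $1/\epsilon$ (Shyamalkumar and Varadarajan, 2007; Clarkson and Woodruff, 2015) and a deterministic polynomial-time $\sqrt N$-approximation in dimension $N$ (Greenhut and Feldman, 2025). Clarkson and Woodruff (2015) prove NP-hardness with a growing rank. Recovery guarantees for local methods require inlier–outlier conditions (Maunu et al., 2019; Lerman et al., 2025). Under a positive manifold, we replace the exponential dependence on $1/\epsilon$ by a polylogarithmic one. By contrast, rank-one approximation in the entrywise $\ell_1$ norm remains NP-hard for nonnegative data (Seraghiti et al., 2026).

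3. **Eigenvalue bounds from Sobolev inequalities.** For positivity-preserving operators, a Sobolev inequality limits the number of bound states (Li and Yau, 1983; Frank et al., 2010). We observe that global optimality of the general intelligence trait is itself such an inequality, and we prove the discrete consequence that we need. The proof adapts the truncation argument for Green functions of Grüter and Widman (1982). The algorithm also uses Maurey's sampling method (Pisier, 1981) and the idea of enumerating a few nonconvex directions (Vavasis, 1992).

Section 2 states the questions, Section 3 describes the algorithm, and Section 4 gives the results. Section 5 relates them to the published analysis of the MMLU benchmark, and Section 6 discusses limitations. Proofs are in the Supplementary Materials.

## 2 Setting and Research Questions

Let $\boldsymbol\theta_1,\dots,\boldsymbol\theta_T\in\mathbb R^N$ be the domain traits of $N$ LLMs, each centered and of squared norm $N$. Put $x_t=\boldsymbol\theta_t/\sqrt N$ and $X=[x_1,\dots,x_T]$, so that $R=X^\top X$ is their correlation matrix. For $\theta\neq0$, define
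$$F(\theta)=\frac1T\sum_{t=1}^T\sin(\theta,x_t),\qquad \bar h=\min_\theta F(\theta).$$
Up to scale and sign, the general intelligence trait is a minimizer of $F$, and $\bar h$ measures cross-domain heterogeneity. Projecting onto the span of the $x_t$ does not increase $F$, so the centering constraint can be dropped. The same problem gives the general trait in the regularized estimator of Xie et al. (2026) once the fitted domain traits are fixed.

We call $\theta$ an *$\epsilon$-minimizer* if $F(\theta)\le\bar h+\epsilon$, where $0<\epsilon\le1/4$. The input consists of rational multiples of the traits, or of rational vectors proportional to them, with total bit length $B$.

Let $G(c)=1-\sqrt{1-c^2}$, so that $1-F(\theta)=T^{-1}\sum_tG(x_t^\top\theta)$ for unit $\theta$. Let $k=T/\lambda_{\max}(R)\in[1,T]$. Since $c^2/2\le G(c)\le c^2$,
$$\frac1{2k}\le 1-\bar h\le\frac1k. \tag{1}$$

Positivity does not remove the nonconvexity. When $T=2$, both domain traits are minimizers, however close they are. When all correlations equal $\rho\in(0,1/(T-1))$, each domain trait has a smaller value of $F$ than the first principal component, and $k>T/2$. Thus a positive manifold gives neither uniqueness nor a bound on $k$.

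Two questions follow. Does a positive manifold nevertheless make $F$ tractable? Without it, how does the difficulty depend on $\bar h$?

## 3 Proposed Method

### 3.1 The Lagrangian at a Global Minimizer

Fix a unit minimizer $\theta^*$, with loadings $c_t=x_t^\top\theta^*$ and $s_t=\sqrt{1-c_t^2}$. Let $o$ index a nearest domain, put $r=s_o=\min_ts_t$, and choose the sign so that $c_o\ge0$. The sine is a metric on lines, so $F(x_o)\le\bar h+r$. The algorithm tests every $x_t$, and we may therefore assume that $r>\epsilon$ for every minimizer.

Define
$$\mathcal L_\lambda(\theta)=\frac\lambda2\|\theta\|^2-\sum_tG(x_t^\top\theta),$$
$$W=\sum_t\frac1{s_t},\qquad \Lambda=\sum_t\frac{c_t^2}{s_t},\qquad \mu=\sum_t\frac{(1-s_t)^2}{s_t}.$$
Stationarity on the sphere means $\nabla\mathcal L_\Lambda(\theta^*)=0$, and
$$\nabla^2\mathcal L_\lambda(\theta)=\lambda I-\sum_t\{1-(x_t^\top\theta)^2\}^{-3/2}x_tx_t^\top. \tag{2}$$
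We also write $A=\Lambda I-XX^\top$ and $K=X^\top A^{-1}X$. Lemma 1 shows that $A$ is positive definite.

### 3.2 Proposed Algorithm

The algorithm looks for a convex set $\mathcal C\ni\theta^*$ and a subspace $U$ of small codimension such that $\mathcal L_\Lambda$ is strongly convex on $\mathcal C$ along $U$. We call $(\mathcal C,U)$ a *chart*.

**Step 1 (nearest domain).** Enumerate $o$ and the powers of two $\hat r\in[\epsilon/2,1]$. The guess is correct when $r/2\le\hat r\le r$. Let $\Pi$ be the projection onto $x_o^\perp$, and put
$$\sigma_t=\max\{\sin(x_o,x_t)/4,\ \hat r/2\},\qquad \hat W=\sum_t\sigma_t^{-1},$$
$$\mathcal C_0=\{\theta:\|\theta\|\le2,\ (x_t^\top\theta)^2\le1-\sigma_t^2\text{ for all }t\}.$$

**Step 2 (chart).** For $H\succeq0$ and $M\succ0$, let $U(H,M)$ consist of the vectors $v\perp x_o$ that are $M$-orthogonal to all eigenvectors of $M^{-1}H$ with eigenvalue above one. On this subspace, $v^\top Hv\le v^\top Mv$.

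(a) For arbitrary $R$, take $\mathcal C=\mathcal C_0$ and
$$U=U\Big(\sum_t\sigma_t^{-3}\Pi x_tx_t^\top\Pi,\ \frac{\hat W}{32k}I\Big).$$

(b) For entrywise nonnegative $R$, set $C_1=3\cdot16^3$, $\tau=1/(8C_1)$ and $\gamma=\sqrt\tau/8$. Let $m$ be the absolute constant of Lemma 3. Enumerate $\hat\Lambda$, $\hat\mu$, domains $t_{gi}$ and coefficients $\alpha_{gi}$, for $g\le5$ and $i\le m$, over the grids in that lemma. With $\hat A=\hat\Lambda I-XX^\top$, estimate the loadings by
$$\hat c_j=\min_{g\le5}\sum_{i=1}^m\alpha_{gi}\,x_j^\top\hat A^{-1}x_{t_{gi}}. \tag{3}$$
Take $\mathcal C=\mathcal C_0\cap\{\theta:\|X^\top\theta-\hat c\|_4\le4\gamma\hat\mu^{1/4}\}$ and $U=U(H,\tau\hat A)$, where
$$H=\sum_{t:\,\sigma_t<1/16}\sigma_t^{-3}\Pi x_tx_t^\top\Pi+\sum_t\hat c_t^2x_tx_t^\top .$$

**Step 3 (convex programs).** Let $V=U^\perp\cap x_o^\perp$, identified with a Euclidean space through an orthonormal basis, and let $D=\dim V+2$. For $w=(w_0,w_V,w_1)\in\mathbb R^D$, let $\Theta(w)$ minimize $\mathcal L_{\hat Ww_1}$ over $\mathcal C$ subject to
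$$x_o^\top\theta=1-\hat r^2w_0,\qquad P_V\theta=\hat rw_V.$$
Here $P_V$ denotes orthogonal projection onto $V$.

**Step 4 (interpolation).** Cover $[-4,4]^D$ by small cubes. On each cube, interpolate $w\mapsto F(\Theta(w))$ by a polynomial, minimize that polynomial, and record $\Theta$ at the minimizer.

The output is the best vector among those recorded and the $x_t$. A run is abandoned if it is undefined or exceeds the time bound for a correct guess. Since all candidates are compared through $F$, wrong guesses do no harm.

## 4 Theoretical Properties

We write $a\lesssim b$ when $a\le Cb$ for an absolute constant $C$, whose value may change between occurrences. Unmarked norms are Euclidean, and inequalities and minima of vectors are entrywise.

**Assumption 1 (positive manifold).** $R_{jt}\ge0$ for all $j$ and $t$.

**Theorem 1.** *Under Assumption 1, the algorithm with Step 2(b) finds an $\epsilon$-minimizer deterministically in time $\{B\log(1/\epsilon)\}^{O(1)}$. The exponent is an absolute constant.*

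Theorem 1 requires no eigengap, uniqueness, incoherence or bound on heterogeneity. It rests on the following property of global minimizers. Under Assumption 1, some minimizer has $c\ge0$ (Section A.1). On the domains with positive loading, define
$$\nu_t=\frac{c_t^4}{\mu' s_t(1+s_t)},\qquad q_{jt}=\frac{\mu'K_{jt}}{c_jc_t},$$
where $\mu'$ is chosen so that $\sum_t\nu_t=1$.

**Proposition 1.** *Suppose Assumption 1 holds and $\theta^*$ is a global minimizer with $0\le c_t<1$ for all $t$. Then $q\ge0$ and $\sum_t\nu_tq_{jt}=1$. Moreover, for all $\beta,\delta>0$:*

*(i) $(\nu\otimes\nu)\{(j,t):q_{jt}\ge\beta\}\le32/\beta^2$;*

*(ii) at most $2^{16}\delta^{-5}$ eigenvalues of $A^{-1/2}\big(\sum_tc_t^2x_tx_t^\top\big)A^{-1/2}$ exceed $\delta$.*

Neither bound depends on $N$, $T$ or $R$. Part (i) implies that a bounded number of domains determine the loadings approximately, as in (3). Part (ii) controls the difference between $A$ and the Hessian (2), so that only a bounded number of directions must be searched. The next two theorems drop Assumption 1.

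**Theorem 2.** *For arbitrary traits, the algorithm with Step 2(a) finds an $\epsilon$-minimizer deterministically in time $B^{O(1)}\{2k\log(1/\epsilon)\}^{O(k)}$.*

**Theorem 3.** *Finding a $1/T$-minimizer is NP-hard. Under the Exponential Time Hypothesis, it cannot be done in time $2^{o(k)}B^{O(1)}$. Both statements hold for instances in which the domain traits and every standardized minimizer have entries bounded by $2$, and every minimizer, suitably signed, has $c_t>0$ for all $t$.*

By (1), Theorem 2 gives polynomial time whenever $\bar h$ is bounded away from one. At $\epsilon=1/T$ its bound is $2^{O(k\log 2k)}B^{O(1)}$, because $(\log T)^a\le a^aT$. Theorem 3 shows that this exponent is optimal up to the logarithm.

The hard instances satisfy the boundedness and sign conditions that Xie et al. (2026, Assumption 1) place on the traits. Nonnegative *correlations* therefore make the problem tractable, while positive *loadings* do not, unless P = NP.

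Finally, the output of a local method can often be checked directly.

**Proposition 2.** *Let $\theta_0$ be a unit vector, and let $c_t$ and $s_t$ now refer to $\theta_0$. Suppose there are vectors $u_t\perp\theta_0$ with $\|u_t\|\le1$, $x_t=c_t\theta_0+s_tu_t$ and $\sum_tc_tu_t=0$. Let $\varrho=\lambda_{\max}(T^{-1}\sum_tu_tu_t^\top)$. Then for all $\theta\neq0$,*
$$F(\theta)^2\ge F(\theta_0)^2+\{(1-\varrho)^2-F(\theta_0)^2\}\sin^2(\theta,\theta_0).$$
*In particular, if $F(\theta_0)+\varrho<1$, then $\theta_0$ is the unique minimizer up to scale and sign.*

The hypothesis is first-order stationarity. The vector $u_t$ is the normalized residual of domain $t$ when $s_t>0$, and a free subgradient when $s_t=0$. Thus a stationary point is globally optimal unless its residuals have a dominant common factor of their own.

## 5 Application to the Published MMLU Results

The 56 sine discrepancies in Table 1 of Xie et al. (2026) average about $0.155$. For their fitted traits, $\bar h\le0.16$ and hence $k\le1.2$. The two largest discrepancies correspond to angles of about $48.5^\circ$ and $34.9^\circ$. These sum to less than a right angle, so the fitted traits, oriented to have positive loadings, satisfy Assumption 1. Theorems 1 and 2 both apply.

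One subject has a reported discrepancy of $0.000$, so minimizers at or near a domain trait do arise. If the reported general trait is stationary, Proposition 2 certifies it as the unique global minimizer whenever $\varrho<0.84$. We have not computed $\varrho$ from the fitted traits.

## 6 Discussion

A positive manifold does not make the general intelligence trait unique, but it does make the trait computable in polynomial time. Without positivity, the difficulty is governed by the heterogeneity $\bar h$.

The results have three limitations. First, the exponent in Theorem 1 is very large, so the theorem classifies the problem and does not supply a practical algorithm. In practice we suggest a local method followed by Proposition 2. Second, the domain traits are held fixed, and we do not solve the joint penalized likelihood problem. Third, a logarithmic gap remains between the exponents in Theorems 2 and 3.

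## Supplementary Materials

### A.1 Preliminary Lemmas

**Lemma 1.** *For arbitrary $R$, we have $W/(2k)\le\Lambda\le W$ and $T/(4k^2)\le W/(4k^2)\le\mu\le W$. Moreover, $A\succeq\mu I$ and*
$$\|X^\top v\|_4^2\le\mu^{-1/2}\,v^\top Av\qquad\text{for all }v. \tag{4}$$

*Proof.* The upper bounds hold term by term. By Cauchy–Schwarz, $W\ge T/\bar h$, so $W-T\ge(1-\bar h)W\ge W/(2k)$. Now use $\Lambda=W-T\bar h\ge W-T$ and, again by Cauchy–Schwarz, $\mu W\ge(W-T)^2$.

Direct calculation gives $\Lambda-\mu=2\sum_tG(c_t)$. Since $G(c)\ge c^2/2+c^4/8$, global optimality implies that every unit $v$ satisfies
$$\|X^\top v\|^2+\tfrac14\|X^\top v\|_4^4\le\Lambda-\mu.$$
Thus $v^\top Av\ge\mu$, and $\|X^\top v\|_4^4\le4(v^\top Av-\mu)\le(v^\top Av)^2/\mu$. Homogeneity gives (4). ∎

**Nonnegative loadings.** Suppose Assumption 1 holds. Put $p_t=|G'(c_t)|$ and $\theta'=Xp/\|Xp\|$. Stationarity gives $XG'(c)=\Lambda\theta^*$, so $\|Xp\|\ge\Lambda>0$ because $R$ is nonnegative. As $G$ is even and convex,
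$$\sum_tG(x_t^\top\theta')\ge\sum_tG(c_t)+\sum_tp_t(x_t^\top\theta'-|c_t|)=\sum_tG(c_t)+\|Xp\|-\Lambda.$$
Hence $\theta'$ is a minimizer, and $X^\top\theta'\ge0$. Under Assumption 1 we always take $c\ge0$.

For $\zeta>0$, define the complex neighborhood
$$\mathcal B_\zeta=\{\theta^*+ax_o+v:\ |a|\le\zeta r^2,\ x_o^\top v=0,\ \|v\|\le\zeta r\}.$$

**Lemma 2.** *For the correct guess in Step 1,*
$$\|\Pi x_t\|\le4\sigma_t,\qquad 2\sigma_t\le s_t\le8\sigma_t,\qquad 2W\le\hat W\le8W.$$
*If $\zeta\le1/50$ and $\theta\in\mathcal B_\zeta$, then $|x_t^\top\theta-c_t|\le3\zeta rs_t$. On $\mathcal B_{1/50}$, the functions $F$ and $\mathcal L_\lambda$ extend holomorphically, $|F|\le2$, and $|G''(x_t^\top\theta)|\lesssim s_t^{-3}$. The real points of $\mathcal B_{1/50}$ lie in $\mathcal C_0$.*

*Proof.* The triangle inequality gives $\|\Pi x_t\|=\sin(x_o,x_t)\le s_t+r\le2s_t$ and $s_t\le\sin(x_o,x_t)+r$. These imply the displayed bounds.

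On $\mathcal B_\zeta$ we have $|x_t^\top\theta-c_t|\le\zeta r^2+2\zeta rs_t\le3\zeta rs_t$. Since $\|\Pi\theta^*\|=r$, we also have $|\theta^\top\theta-1|\le6\zeta r^2$. Hence both $1-(x_t^\top\theta)^2$ and $\theta^\top\theta-(x_t^\top\theta)^2$ are within $13\zeta s_t^2$ of $s_t^2$. The remaining claims follow by using principal square roots and the formula $\sin^2(\theta,x_t)=\{\theta^\top\theta-(x_t^\top\theta)^2\}/\theta^\top\theta$. ∎

### A.2 Proof of Proposition 1

Put $\psi_t=c_t/s_t-c_t$. Then
$$\mu'\nu_t=c_t\psi_t=(1+s_t)(1-s_t)^2/s_t.$$
Consequently,
$$\mu\le\mu'\le2\mu,\qquad c_t^4\le2\mu'\nu_t,\qquad \mu'\nu_t\le c_t^4\ \text{ if }c_t^2\le1/2. \tag{5}$$

Let $P=R/\Lambda$. This matrix is entrywise nonnegative, and $0\preceq P\prec I$ by Lemma 1. Therefore $K=\sum_{i\ge1}P^i$ is entrywise nonnegative. Also, $K_{jt}\le1/\mu$ because $A\succeq\mu I$.

Stationarity reads $c=P(c+\psi)$. It follows that $Pc\le c$ and $c=K\psi$. The latter identity gives $\sum_t\nu_tq_{jt}=1$.

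Write $\mathcal E(u)=u^\top(I-P)u$. Apply (4) with $v=Xu/\Lambda$, for which $v^\top Av=u^\top(P-P^2)u\le\mathcal E(u)$. This and $(I-P)^2\preceq I-P$ give
$$\|Pu\|_4^2\le\mu^{-1/2}\mathcal E(u),\qquad \|(I-P)u\|^2\le\mathcal E(u). \tag{6}$$

*Part (i).* We may assume $\beta\ge4$. Fix $j$ with $c_j>0$. Let $z$ be column $j$ of $K$, and put $L=\beta c_j/\mu'$ and $u=\min(z,Lc)$.

The vector $(I-P)z$ is column $j$ of $P$, so $Pz\le z$. Since also $Pc\le c$ and $P$ is nonnegative, $Pu\le u$. Hence
$$\mathcal E(u)\le z^\top(I-P)u=(Pu)_j\le Lc_j. \tag{7}$$

Let $\Omega=\{t:0<c_t\le c_j,\ q_{jt}\ge\beta\}$ and $y=\sum_{t\in\Omega}c_t^4/\mu'$. On $\Omega$ we have $u_t=Lc_t$. We also have $\beta\le q_{jt}\le2/c_t^2$ there, so $c_t^2\le2/\beta\le1/2$. By (5), $\nu(\Omega)\le y$.

Split $u=Pu+(I-P)u$. Cauchy–Schwarz and (5)–(7) give
$$L^2\mu'y=\sum_{t\in\Omega}c_t^2u_t^2\le2\sqrt{\mu'y}\,\|Pu\|_4^2+\frac4\beta\|(I-P)u\|^2\le\Big(2\sqrt{2y}+\frac4\beta\Big)Lc_j.$$
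Thus $\beta^2y\le2\sqrt2\,\beta\sqrt y+4$, which forces $y\le16/\beta^2$. Averaging over $j\sim\nu$ and using the symmetry of $q$ proves (i). Integrating the tail gives
$$\sum_{j,t}\nu_j\nu_tq_{jt}1\{q_{jt}>\beta\}\le64/\beta. \tag{8}$$

*Part (ii).* Put $\omega_t=c_t^4/\mu'\le2\nu_t$. The matrix in (ii) has the same nonzero eigenvalues as $Q=(c_jK_{jt}c_t)=(\sqrt{\omega_j\omega_t}\,q_{jt})$. Write $Q=Q_1+Q_2$, where $Q_1$ keeps the entries with $q_{jt}\le\beta$. Then $\|Q_1\|_{\mathrm F}^2\le4\beta$.

To bound $Q_2$, take $f$ with $\sum_t\omega_tf_t^2=1$, and set $a_t=\omega_t|f_t|^{3/2}/c_t$. Then $\|a\|_{4/3}^2=(\mu')^{-1/2}$. The dual form of (4) is $a^\top Ka\le\mu^{-1/2}\|a\|_{4/3}^2$, so
$$\sum_{j,t}\omega_j\omega_tq_{jt}|f_jf_t|^{3/2}=\mu'a^\top Ka\le\sqrt2.$$
Hölder's inequality and (8) now yield
$$\sum_{j,t}\omega_j\omega_tq_{jt}1\{q_{jt}>\beta\}|f_jf_t|\le(256/\beta)^{1/3}\,2^{1/3}=8\beta^{-1/3}.$$
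For $\beta=(16/\delta)^3$, the spectral norm of $Q_2$ is therefore at most $\delta/2$. By Weyl's inequality, at most $4\beta/(\delta/2)^2=2^{16}\delta^{-5}$ eigenvalues of $Q$ exceed $\delta$. ∎

### A.3 Construction of a Chart

**Lemma 3.** *Suppose Assumption 1 holds and the guess in Step 1 is correct. There are absolute constants $m$ and $C$ with the following property. Let*

- *$\hat\Lambda$ range over the multiples of $\hat W/(Ck^3)$ in $[0,\hat W]$;*
- *$\hat\mu$ range over the numbers $2^{-i}\hat W\ge\hat W/(64k^2)$, for integers $i\ge0$;*
- *each $\alpha_{gi}$ range over the multiples of $\hat\mu/(C\sqrt k)$ in $[0,C\hat\mu\sqrt k]$.*

*Then some choice of these numbers and of the $t_{gi}$ satisfies*
$$\mu/2\le\hat\mu\le\mu,\qquad A/2\preceq\hat A\preceq2A,\qquad \|\hat c-c\|_4\le\gamma\mu^{1/4}.$$

*Proof.* Draw the $5m$ domains $t_{gi}$ independently from $\nu$. For $c_j>0$, put
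$$Y_{jg}=\frac1m\sum_iq_{j,t_{gi}},\qquad Y_j=\min_{g\le5}Y_{jg}.$$
Let $\mathbb E$ average over the sample and over $j\sim\nu$. Splitting $q$ at $\beta=m^{1/3}$ and using (8) gives
$$\mathbb E|Y_{jg}-1|\le\sqrt{\beta/m}+128/\beta\lesssim m^{-1/3}.$$
The same order of bound holds for $Y_j$, since $|Y_j-1|\le\sum_g|Y_{jg}-1|$.

Given $j$, the five variables $Y_{jg}$ are independent and nonnegative with mean one. Hence $\mathbb EY_j^5\le\mathbb E\prod_gY_{jg}=1$. By Hölder's inequality,
$$\mathbb E|Y_j-1|^4\le(\mathbb E|Y_j-1|)^{1/4}(\mathbb E|Y_j-1|^5)^{3/4}\lesssim m^{-1/12}.$$

Let $\check c$ be (3) computed with $A$ in place of $\hat A$ and with $\alpha_{gi}=\mu'/(mc_{t_{gi}})$. Then $\check c_j=c_jY_j$ when $c_j>0$. When $c_j=0$, the identity $c=K\psi$ gives $\check c_j=0$. By (5) and Markov's inequality, for a large absolute constant $m$,
$$\|\check c-c\|_4\le\gamma\mu^{1/4}/2$$
with probability at least $3/4$.

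For $\zeta\le1/\sqrt2$, (5) and Lemma 1 give $\nu\{t:c_t<\zeta\}\le4k^2\zeta^4$. So with probability at least $3/4$, all sampled loadings are at least $(80mk^2)^{-1/4}$. Fix a sample for which both events hold. Its coefficients satisfy $\alpha_{gi}\lesssim\mu\sqrt k$.

It remains to round. Since $\hat W/(32k^2)\le\mu\le\hat W$, the grids contain $\hat\mu\in[\mu/2,\mu]$ and $\hat\Lambda$ with $|\hat\Lambda-\Lambda|\le32\mu/(Ck)$. For large $C$, this gives $A/2\preceq\hat A\preceq2A$ and $\|\hat A^{-1}-A^{-1}\|\le64/(Ck\mu)$.

Rounding $\Lambda$ and the coefficients thus changes each entry of $\check c$ by $O(1/(C\sqrt k))$, where the implied constant does not depend on $C$. Since $\mu^{1/4}\ge T^{1/4}/\sqrt{2k}$, the change in $\ell_4$ norm is at most $\gamma\mu^{1/4}/2$ for large $C$. ∎

**Lemma 4.** *For some guess, the chart of Step 2 satisfies the following, with $C_0$ an absolute constant.*

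*(C1) $\mathcal C$ contains the real points of $\mathcal B_{1/(C_0k)}$.*

*(C2) $v^\top\nabla^2\mathcal L_\Lambda(\theta)v\ge W\|v\|^2/(8k^2)$ for all $\theta\in\mathcal C$ and $v\in U$.*

*In case (a), $D\lesssim k$. In case (b), under Assumption 1, $D\lesssim1$.*

*Proof.* *Case (a).* Lemma 2 gives (C1). The matrix $\sum_t\sigma_t^{-3}\Pi x_tx_t^\top\Pi$ has trace at most $16\hat W$, so at most $512k$ of its eigenvalues exceed $\hat W/(32k)$. On $U$, the Hessian (2) is at least $\Lambda-\hat W/(32k)\ge W/(4k)$.

*Case (b).* Use the guess of Lemma 3. For $\theta\in\mathcal B_\zeta$,
$$\|X^\top\theta-c\|_4\le3\zeta T^{1/4}\le3\zeta\sqrt{2k}\,\mu^{1/4}.$$
Together with Lemmas 2 and 3, this gives (C1).

For (C2), let $\theta\in\mathcal C$, $b=X^\top\theta$ and $v\in U$. By (2),
$$v^\top\nabla^2\mathcal L_\Lambda(\theta)v=v^\top Av-\sum_t\{(1-b_t^2)^{-3/2}-1\}(x_t^\top v)^2.$$
The coefficient in braces is always at most $\sigma_t^{-3}$. When $\sigma_t\ge1/16$, it is at most $\frac32\,16^3b_t^2\le C_1\{\hat c_t^2+(b_t-\hat c_t)^2\}$. By (4), the sum is therefore at most
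$$C_1\{v^\top Hv+\|b-\hat c\|_4^2\|X^\top v\|_4^2\}\le C_1(2\tau+16\gamma^2)\,v^\top Av\le\tfrac13v^\top Av.$$
Lemma 1 now gives (C2).

To bound $D$, let $H_1$ be the first sum in $H$. Then
$$H\preceq H_1+2\sum_tc_t^2x_tx_t^\top+2\sum_t(\hat c_t-c_t)^2x_tx_t^\top.$$
We treat the three terms in turn.

- Every domain in $H_1$ has $s_t<1/2$. Summing over these domains, $\operatorname{tr}H_1\le128\sum s_t^{-1}\le512\mu$. Thus $H_1\preceq\tau A/8$ on a subspace of codimension at most $4096/\tau$.
- By Proposition 1(ii), the second term is at most $\tau A/4$ on a subspace of codimension at most $2^{16}(8/\tau)^5$.
- By (4), the third term is at most $2\gamma^2A=\tau A/32$.

Hence $H\preceq\tau A/2\preceq\tau\hat A$ on a subspace of bounded codimension. The min–max principle gives $D\lesssim1$. ∎

### A.4 Proofs of Theorems 1 and 2

Fix a chart satisfying (C1) and (C2). Let $w^*$ be the parameter in Step 3 that corresponds to $(\theta^*,\Lambda)$. Since $0\le1-c_o\le r^2$, $\|P_V\theta^*\|\le r$ and $\Lambda\le\hat W$, we have $w^*\in[-4,4]^D$.

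**Lemma 5.** *There is a holomorphic function $\Phi$ with $|\Phi|\le2$ on the complex ball $\|w-w^*\|<\eta=1/(Ck^4)$. For real $w$ in this ball, $\Phi(w)=F(\Theta(w))$, and $\Phi(w^*)=\bar h$. For these $w$, the program in Step 3 is strongly convex with modulus $W/(16k^2)$, and its feasible set contains a relative ball of radius $r/(2C_0k)$.*

*Proof.* For $y$ in the complexification of $U$, let $\theta(y,w)$ satisfy the two linear constraints of Step 3 and $P_U\theta=P_U\theta^*+ry$. Put $\lambda=\hat Ww_1$ and
$$\mathcal F(y,w)=(rW)^{-1}P_U\nabla\mathcal L_\lambda(\theta(y,w)).$$
By Lemma 2, $\mathcal F$ is holomorphic for $\|y\|,\|w-w^*\|<1/100$. It vanishes at $(0,w^*)$. On this domain,
$$\|P_U(\lambda\theta-\Lambda\theta^*)\|\lesssim rW,$$
$$|G'(x_t^\top\theta)-G'(c_t)|\,\|P_Ux_t\|\lesssim s_t^{-3}\cdot rs_t\cdot s_t=r/s_t.$$
Hence $\|\mathcal F\|\lesssim1$. Cauchy's estimates along complex lines bound its first two derivatives by absolute constants on the domain of half the radius.

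By (C2), $J=\partial_y\mathcal F(0,w^*)$ is real symmetric with $\|J^{-1}\|\le8k^2$. The map $y\mapsto y-J^{-1}\mathcal F(y,w)$ therefore has derivative of norm $O(k^2(\|y\|+\|w-w^*\|))$. Its value at $y=0$ has norm $O(k^2\|w-w^*\|)$.

Choose $C'$ large and then $C$ large. For $\|w-w^*\|<\eta$, the map is a $1/2$-contraction of the ball $\|y\|\le1/(C'k^2)$ into itself. Its fixed point $y(w)$ is a uniform limit of holomorphic functions, is real for real $w$, and satisfies $y(w^*)=0$. Define $\Phi(w)=F(\theta(y(w),w))$. Lemma 2 gives $|\Phi|\le2$.

For real $w$, the point $\theta(y(w),w)$ lies in $\mathcal B_{1/(2C_0k)}$. By (C1), it is feasible with the stated margin, and it is stationary along $U$. Since $|\lambda-\Lambda|\le W/(16k^2)$, (C2) gives strong convexity. This point is therefore $\Theta(w)$. ∎

We use two standard algorithmic results.

- The ellipsoid method minimizes a $2^b$-Lipschitz convex function to accuracy $2^{-b}$ in time polynomial in $b$ and the dimension. It requires polynomial-time evaluation and separation oracles, and a feasible set that lies in a ball of radius $2$ and contains a ball of radius $2^{-b}$ (Grötschel et al., 1988).
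- Feasibility of $s$ polynomial inequalities of degree $d$ in $D$ variables with $b$-bit coefficients is decidable in time $(sd)^{O(D)}b^{O(1)}$ (Renegar, 1992).

In Step 4, use cubes of diameter at most $\eta/8$. There are $(kD)^{O(D)}$ of them. On the cube containing $w^*$, the degree-$\ell$ Taylor polynomial of $\Phi$ at $w^*$ has error at most $2^{-\ell}$.

Tensor Chebyshev interpolation of degree $\ell$ in each variable reproduces this polynomial and has sup-norm operator norm at most $(\ell+1)^D$. By Lemma 5 and the ellipsoid method, each of the $(\ell+1)^D$ nodal values can be computed within $2^{-\ell}$ in polynomial time. The interpolant then has uniform error at most $3(\ell+1)^D2^{-\ell}$. This is at most $\epsilon/8$ for $\ell=\lceil CD^2\log(1/\epsilon)\rceil$.

Bisection on the value and on the coordinates, using Renegar's procedure, minimizes the interpolant within $\epsilon/8$ in time $(\ell D)^{O(D)}B^{O(1)}$. The resulting $\hat w$ satisfies $\Phi(\hat w)\le\bar h+3\epsilon/8$. Computing $\Theta(\hat w)$ and comparing the candidates to accuracy $\epsilon/8$ gives an $\epsilon$-minimizer.

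Irrational quantities need only a number of bits polynomial in $B$ and $\ell$. Indeed, $r>\epsilon$ bounds the reciprocals and Lipschitz constants above by a polynomial in $T/\epsilon$. The subspace $U$ enters only through (C2) and the bound on $D$. Lemma 4 proves both with constant-factor slack, so approximate eigenvectors suffice.

Each chart thus costs $B^{O(1)}\{kD\log(1/\epsilon)\}^{O(D)}$. In case (a), there are $O(T\log(1/\epsilon))$ charts and $D\lesssim k$, which proves Theorem 2. In case (b), there are $T^{O(1)}\log(1/\epsilon)$ charts, $D\lesssim1$ and $k\le T$, which proves Theorem 1. ∎

### A.5 Proof of Theorem 3

We reduce from Max-Cut on a graph with $n$ vertices and edge set $E$, where $n$ is large. This problem is NP-hard (Garey et al., 1976) and has no $2^{o(n)}$-time algorithm under the Exponential Time Hypothesis (Impagliazzo et al., 2001). As in Clarkson and Woodruff (2015), a large symmetric instance forces a discrete choice, and a small perturbation encodes the graph.

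**The instance.** Construct in polynomial time a multiset $\Xi\subset\{\pm1\}^n$ on which every 42 coordinates are uniformly distributed (Alon et al., 1986). By repetition, assume $|\Xi|\ge n^5$.

Choose $a=n^{-1}-(1+o(1))n^{-4}$ so that $\sqrt{a/(1-a)}$ is a rational number of bit length $O(\log n)$. Put $b=(1-a)/n$, $M=n^{15}$ and $S(\xi)=\sum_{ij\in E}\xi_i\xi_j$. For each $\xi\in\Xi$, include $M-S(\xi)$ copies of the unit vector
$$x_\xi=(\sqrt a,\sqrt b\,\xi)\in\mathbb R^{n+1}.$$
Then $T=M|\Xi|\ge n^{20}$.

Let $\tilde G$ be the degree-40 Taylor polynomial of $G$. Its coefficients are nonnegative, and $0\le G(c)-\tilde G(c)\le c^{42}$. Since $a,b\le1/n$, Khintchine's inequality gives, uniformly over unit $\theta$,
$$1-F(\theta)=\Psi(\theta)-M^{-1}\Psi_1(\theta)+O(n^{-21}). \tag{9}$$
Here $\Psi(\theta)=\mathbb E\tilde G(x_\xi^\top\theta)$ and $\Psi_1(\theta)=\mathbb E\{S(\xi)\tilde G(x_\xi^\top\theta)\}$, with $\xi$ uniform on the whole cube. The function $\Psi_1$ is $O(n^2)$-Lipschitz.

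**The symmetric part.** Up to sign, write $\theta=(\sqrt{1-p},\sqrt p\,e)$ with $\|e\|=1$. Let $z\in\{\pm1\}^n$ be a sign vector of $e$, and put $Z=\xi^\top e$. The part of $\tilde G(x_\xi^\top\theta)$ that is even in $Z$ has the form $\sum_i\kappa_i(p)Z^{2i}$. The $\kappa_i$ are polynomials, nonnegative on $[0,1]$, with $\kappa_1\ge bp/2$ and $\kappa_2\ge b^2p^2/8$.

Each $\mathbb EZ^{2i}$ is maximized over unit $e$ at $e=z/\sqrt n$ (Eaton, 1970). Moreover,
$$\mathbb EZ^4=3-\frac2n-2\sum_i\Big(e_i^2-\frac1n\Big)^2\le3-\frac2n-\frac2n\|e-z/\sqrt n\|^2.$$
Let $\varphi(p)$ be the value of $\Psi$ at $e=z/\sqrt n$, which does not depend on $z$. Then
$$\Psi(\theta)\le\varphi(p)-\frac{b^2p^2}{4n}\|e-z/\sqrt n\|^2. \tag{10}$$

The quadratic term of $\tilde G$ contributes a linear function to $\varphi$. The quartic term contributes
$$\tfrac18\{a^2(1-p)^2+6abp(1-p)+(3-2/n)b^2p^2\}.$$
The higher terms contribute a polynomial of bounded degree with coefficients $O(n^{-3})$. Hence $\varphi''=-1/(2n^2)+O(n^{-3})$ on $[0,1]$. Also,
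$$\varphi'(0)=\tfrac12\{b\tilde G''(\sqrt a)-\sqrt a\,\tilde G'(\sqrt a)\}=\frac{1/n-a}{2\sqrt{1-a}}+O(n^{-21}).$$
So $\varphi$ has a unique maximizer $p_0=(1+o(1))n^{-2}$, and $\varphi(p)\le\varphi(p_0)-(p-p_0)^2/(5n^2)$.

Put $\theta_z=(\sqrt{1-p_0},\sqrt{p_0/n}\,z)$ and $\Delta=\|\theta-\theta_z\|$. We claim that
$$\Psi(\theta)\le\varphi(p_0)-\Delta^2/(Cn^6). \tag{11}$$
If $|p-p_0|\ge p_0/2$, this follows from the bound on $\varphi$ and $\Delta\le2$. Otherwise,
$$\Delta^2\lesssim n^2(p-p_0)^2+n^{-2}\|e-z/\sqrt n\|^2,$$
and the claim follows from (10) and the bound on $\varphi$.

**The graph part.** By symmetry, $\Psi_1(\theta_z)=\kappa S(z)$, where
$$\kappa=\sum_i\kappa_i(p_0)\,\mathbb E\Big\{\xi_1\xi_2\Big(n^{-1/2}\sum_j\xi_j\Big)^{2i}\Big\}\ge\frac{2\kappa_1(p_0)}n\gtrsim n^{-4}.$$
The inequality holds because every term is nonnegative. Combining (9), (11) and the Lipschitz bound gives
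$$1-F(\theta)\le\varphi(p_0)-\frac{\kappa S(z)}M+O(n^{-13}\Delta)-\frac{\Delta^2}{Cn^6}+O(n^{-21}).$$
The last three terms sum to at most $O(n^{-20})$. On the other hand, every sign vector $z'$ satisfies
$$1-F(\theta_{z'})=\varphi(p_0)-\kappa S(z')/M+O(n^{-21}).$$

Now $S(z)=|E|-2\operatorname{cut}(z)$ is an integer and $\kappa/M\gtrsim n^{-19}$. The sign vector of any $n^{-20}$-minimizer is therefore a maximum cut, and such a minimizer has $\Delta=O(n^{-7})$. Its loadings satisfy
$$x_\xi^\top\theta\ge\sqrt{a(1-p_0)}-\sqrt{bp_0n}-\Delta>0.$$
Since $1-\bar h=(1+o(1))/(2n)$, (1) gives $k=O(n)$.

**Realization as traits.** Take $N=4n$. Map $(\theta_0,y)\in\mathbb R^{n+1}$ to the vector with entries $\pm\theta_0\pm\sqrt n\,y_i$, using all four sign choices for each $i$. This map is $\sqrt N$ times an isometry, and its image consists of centered vectors. The domain traits become proportional to rational vectors and have entries at most $\sqrt2$ in absolute value. Every minimizer has entries at most $1+\sqrt{p_0}+\sqrt n\Delta\le2$ in absolute value. An approximate minimizer in $\mathbb R^N$ can be projected onto the image without increasing $F$, which completes the reduction. ∎

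### A.6 Proof of Proposition 2

Write a unit vector as $\theta=\theta_0\cos\phi+e\sin\phi$, where $e\perp\theta_0$ is a unit vector. Put $b_t=u_t^\top e$. Then $x_t^\top\theta=c_t\cos\phi+s_tb_t\sin\phi$, and
$$\sin^2(\theta,x_t)=(s_t\cos\phi-c_tb_t\sin\phi)^2+(1-b_t^2)\sin^2\phi.$$
Thus $\sin(\theta,x_t)$ is the length of a vector in $\mathbb R^2$. Average these vectors, and use the triangle inequality and $\sum_tc_tb_t=0$, to obtain
$$F(\theta)^2\ge F(\theta_0)^2\cos^2\phi+\Big(\frac1T\sum_t\sqrt{1-b_t^2}\Big)^2\sin^2\phi.$$
Finally, $T^{-1}\sum_t\sqrt{1-b_t^2}\ge1-T^{-1}\sum_tb_t^2\ge1-\varrho\ge0$. ∎
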